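# Understanding When Errors Accumulate in Gradual Domain Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier that follows a shifting distribution by training on its own predictions can lose a little accuracy at every step, and existing distribution-free guarantees degrade with the number of steps $T$. We show that the complexity of the drift decides whether these losses can add up. In the margin setting of Kumar, Ma and Liang, suppose that one population is moved by slowly changing, bounded linear maps, as under rotation or sensor miscalibration. Then the target error of any self-training run is at most $e^{O(1/\gamma)}$ times its *largest* one-step pseudolabel loss, where $\gamma$ is the normalized margin. This holds for every $T$, every dimension and every data distribution. As a result, self-training with backtracking stays accurate with $O(\log T)$ unlabeled examples per domain. The factor $e^{\Theta(1/\gamma)}$ is optimal among all algorithms. For a general convex family of drift maps, we prove that a guarantee independent of $T$ exists if and only if the family is online learnable.

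## 1 Introduction

A deployed model may run for years while its sensors age and its inputs change. Labels are usually collected once, whereas unlabeled data keep arriving. In gradual domain adaptation, the model uses these data to follow the change, typically by retraining on its own predictions. The basic question is how long this can go on.

Kumar, Ma and Liang [1] gave the first theory. They assume that each domain has a linear classifier with small margin loss and that each shift is smaller than the margin. Their error bound for gradual self-training is exponential in the number of domains $T$, and even with no shift at all their bound is linear in $T$. They remove the dependence on $T$ for isotropic Gaussian classes, and they raise the question of which properties of the data allow better bounds. Later distribution-free bounds grow linearly with $T$ and with the total distance travelled [2, 3]. The known bounds that do not grow restrict the shape of the distributions [4].

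We show that *the accumulation of errors can be ruled out with no assumption on the shape of the classes, because it is governed by the family of maps that move the data*.

To see why, consider how an error builds up. At each step a small new batch of examples ends up on the wrong side of the boundary. For this to continue, successive classifiers must single out one batch after another, each time with a margin. An arbitrary drift can arrange this by carrying the batches across one at a time. Now suppose the drift is linear, as when images are rotated. A large-margin classifier composed with a bounded linear map is a large-margin classifier on the original population. The whole run is therefore a path of large-margin classifiers on *one fixed distribution*. We prove that such a path cannot travel far in small steps, however many steps it takes.

**Our results:** We study two settings. Data have norm at most $B$ and weights have norm at most $R$, so the normalized margin is $\gamma=1/(BR)$.

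In the *linear drift setting*, the target error of any sequence of models is at most $e^{O(BR)}$ times the largest loss that a model incurs on its predecessor's pseudolabels (Theorem 3.1). A version of self-training that may revise its earlier choices keeps all these losses small. If each domain has a classifier with loss $\alpha^*$ and we see $n$ examples per domain, this version achieves
$$\mathrm{err}_T\le e^{O(BR)}\Big(\alpha^*+\sqrt{\log (T)/n}\Big)$$
when $BR\ge1$ and the shifts are at most half the margin. No algorithm can avoid the exponential factor on $\alpha^*$, or the exponential sample size, even when the drift is a rotation (Theorem 3.5). So the price of an unbounded horizon is $e^{\Theta(BR)}$. With no shift, ordinary self-training already satisfies a bound independent of $T$ (Proposition 3.6).

In the *general drift setting*, the domains are images of one population under maps drawn from a convex family. We prove that *a guarantee independent of $T$ is possible exactly when this family is online learnable* (Theorem 4.1). The algorithm does not need to know the family. PAC learnability of the family is not enough.

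These results are statistical. Like the ramp-loss minimization analyzed in [1], our algorithm solves a non-convex problem, and we make no claim about running time.

## 2 Setup

**Gradually shifting distributions:** The domains $P_0,\dots,P_T$ are distributions on $\mathbb R^d\times\{-1,1\}$. We receive $n$ labeled examples $S_0$ from $P_0$, and $n$ unlabeled examples $S_t$ from each later $P_t$, all independent. Norms are Euclidean and logarithms are natural.

**Models and objectives:** A model $\theta=(w,b)\in\Theta_R$ has $\|w\|\le R$ and outputs $M_\theta(x)=w^\top x+b$. With $\mathrm{sign}(0)=1$ and the ramp function $r(m)=\min(1,\max(1-m,0))$, define
$$\mathrm{Err}(\theta,P)=P\big(\mathrm{sign}\,M_\theta(X)\ne Y\big),\qquad L_r(\theta,P)=\mathbb E_P\, r\big(YM_\theta(X)\big).$$
We want low error on $P_T$.

**Residuals:** The *residuals* of a sequence $\theta_0,\dots,\theta_T\in\Theta_R$ are
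$$\varepsilon_0=L_r(\theta_0,P_0),\qquad \varepsilon_t=\mathbb E_{X\sim P_t}\, r\big(\mathrm{sign}(M_{\theta_{t-1}}(X))\,M_{\theta_t}(X)\big)\quad(t\ge1).$$
For $t\ge1$ the residual involves no true labels. With infinite data, the *gradual self-training* algorithm of [1] fixes $\theta_{t-1}$ and chooses $\theta_t$ to minimize $\varepsilon_t$.

**Self-training with backtracking:** Let $\rho<1/R$ bound the size of one shift, and put $\beta=2/(1-\rho R)$. Define the pair loss
$$\psi(\theta,\theta';x)=\min_{y=\pm1}\max\big\{r(\beta yM_\theta(x)),\ r(yM_{\theta'}(x))\big\}.$$
This is the pseudolabel loss of $\theta'$, except that it also penalizes examples on which the teacher $\theta$ has confidence below $1/\beta$. Let $\psi(\theta,\theta';S_t)$ be its average on $S_t$, and set
$$V_0(\theta)=L_r(\theta,S_0),\qquad V_t(\theta')=\min_{\theta\in\Theta_R}\max\big\{V_{t-1}(\theta),\ \psi(\theta,\theta';S_t)\big\}.$$
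At time $t$ the algorithm outputs a minimizer $\hat\theta_t$ of $V_t$. In words, it picks the run whose worst step is best.

## 3 Theory for the linear drift setting

The main result is Theorem 3.1, which rests on a geometric statement, Theorem 3.2. We then show that its constant has the right form, and apply it to ordinary self-training. Appendix A contains the proofs.

### 3.1 Assumptions

The first two assumptions come from [1].

**$\alpha^*$-separation assumption:** Each $P_t$ has some $\theta_t^*\in\Theta_R$ with $L_r(\theta_t^*,P_t)\le\alpha^*$.

**Gradual shift assumption:** For each $t\ge1$ there is a coupling with $(X,Y)\sim P_{t-1}$, $(X',Y)\sim P_t$ and $\|X-X'\|\le\rho<1/R$ almost surely. This combines the class-conditional $W_\infty$ condition of [1], in its Kantorovich form, with the absence of label shift.

In this section the coupling comes from linear maps.

**Linear drift assumption:** There are a random pair $(Z,Y)$, with $Z$ in a separable Hilbert space, and linear maps $A_t$ of operator norm at most $1$, such that $(A_tZ,Y)\sim P_t$ and, almost surely,
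$$\|Z\|\le B,\qquad \|A_tZ-A_{t-1}Z\|\le\rho .$$
The learner knows neither the law of $Z$ nor the maps.

For example, let $X_t=G_tX_0+v_t$ move by at most $\rho$ per step, where $\|X_0\|\le B_0$, $\|G_t\|\le\lambda$ and $\|v_t\|\le\lambda B_0$. Taking $Z=\sqrt2\lambda(X_0,B_0)$ gives $B=2\lambda B_0$. If each of $k$ subpopulations has its own affine map, placing them in orthogonal blocks gives $B=2\sqrt k\lambda B_0$. Taking $Z$ to be a kernel feature vector covers nonlinear deformations of bounded norm.

Every gradual sequence with inputs of norm at most $B_0$ is a linear drift with $B=B_0\sqrt{T+1}$: let $Z$ be the whole trajectory. The content of the assumption is therefore that $B$ does not grow with $T$. The total distance travelled may be arbitrarily large, and the classes may be discrete or disconnected.

### 3.2 Linear drift: baselines fail

Both negative examples below are from [1], and both are linear drifts.

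In their Example 3.1, $X_t=Y\cdot(1,1-2t/3)$. The source model, and self-training directly on the target, both have error $1$ at $t=2$.

In their Example 3.4, $R=1$ and $\alpha^*=0$, and gradual self-training takes a source model of loss $\alpha_0$ to error $1/2$. The population has $O(\log(1/\alpha_0))$ atoms, which move in a bounded interval. Encoding the atoms by scaled basis vectors gives $B=O(\sqrt{\log(1/\alpha_0)})$. So gradual self-training does not satisfy a bound of the form $e^{O(BR)}\alpha_0$, which is why we allow backtracking.

### 3.3 Small residuals do not accumulate

**Theorem 3.1.** *Under the linear drift assumption, if $\theta_0,\dots,\theta_T\in\Theta_R$ has all residuals at most $\varepsilon$, then*
$$\mathrm{Err}(\theta_T,P_T)\le 10\,\beta\, e^{64BR}\,\varepsilon .$$

The models may be produced by any loss, optimizer or heuristic. If a run ends with a large error, then at some single step its residual exceeded a threshold that does not depend on $T$. A union bound over the steps would involve the *sum* of the residuals. That is the better estimate for short runs, but it becomes vacuous as $T$ grows.

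For real functions $f,g$, let $N(f,g)$ be the set on which they fail to agree with a margin:
$$N(f,g)=\big(\{f\ge1,\ g\ge1\}\cup\{f\le-1,\ g\le-1\}\big)^c .$$

**Theorem 3.2 (Rigidity).** *Let $Z$ be a random vector in a separable Hilbert space, and let $f_t(z)=\langle w_t,z\rangle+b_t$ with $\|w_t\|\le R$ for $0\le t\le T$. Suppose $\mathbb P(Z\in N(f_{t-1},f_t))\le\alpha$ for every $t\ge1$. If the event $D=\{f_0(Z)\le-1,\ f_T(Z)\ge1\}$ has positive probability and $\mathbb E[\|Z\|^2\mid D]\le B^2$, then*
$$\mathbb P(D)\le 2e^{32BR}\alpha .$$

When each point changes sides exactly once, this recovers, up to constants, the classical fact that thresholds on $N$ points can be realized only with margin $O(1/\log N)$ [6]. In Theorem 3.2, points may change sides any number of times and in any order.

We sketch the proof. Suppose the squared norm of the weights is at most $E$. Cut the path into stretches that each relabel a small amount of data, and consider the convex hull of the weights in each stretch.

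- If some hull is far from the origin, that stretch lies in a ball of squared radius $E/2$, and we recurse on the stretch.
- If every hull comes near the origin, averaging within the stretches gives a coarser path of squared norm $E/2$, and we recurse on that path.

Up to polynomial factors, the amplification $K(E)$ thus satisfies $K(E)\le K(E/2)^2$. Run with probabilities, this argument would give an exponent $B^2R^2$. We instead measure a set by its largest mass under a Gaussian window. This removes the norm of the data from the recursion. A window of width $1/\tau$ costs $e^{\tau^2B^2/2}$ once, the recursion costs $e^{O(R^2/\tau^2)}$, and balancing the two gives $e^{O(BR)}$.

The classifiers $\theta_t^*$ form a run with small residuals, so backtracking always finds such a run.

**Corollary 3.3.** *Assume $\alpha^*$-separation and linear drift. With probability at least $1-\delta$, self-training with backtracking satisfies, for all $t\le T$,*
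$$\mathrm{Err}(\hat\theta_t,P_t)\le10\beta e^{64BR}\big((\beta+1)\alpha^*+2\xi\big),\qquad \xi=\frac{6\beta(2BR+1)+\sqrt{\log(2(T+1)/\delta)}}{\sqrt n}.$$

The analysis in [1] bounds only the second moment of the data. A second moment bound also prevents accumulation, at a slower rate.

**Corollary 3.4.** *In Theorem 3.1, replace $\|Z\|\le B$ by $\mathbb E\|Z\|^2\le B^2$. If $\alpha=2\beta\varepsilon\in(0,1)$, then*
$$\mathrm{Err}(\theta_T,P_T)\le5\sqrt\alpha+2\Big(\frac{128BR}{\log(1/\alpha)}\Big)^2 .$$

### 3.4 The exponential factor is essential

We have not optimized the constant $64$, but the form of the bound cannot be improved.

**Theorem 3.5.** *Let $BR$ exceed a sufficiently large absolute constant, and let $\rho=1/(2R)$. For every algorithm, each of the following holds on some instance (with some $d$ and $T$) that satisfies the linear drift assumption with orthogonal maps $A_t$.*

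*(a) Given any $\alpha^*>0$, the instance is $\alpha^*$-separated, and the expected target error is at least $\min\{1/2,\ e^{BR/5}\alpha^*\}$ even with infinite data.*

*(b) Given any $n\le e^{BR/10}$, the instance is $0$-separated, and with $n$ examples per domain the expected target error is at least $1/4$.*

The data lie on a closed curve that rotates along itself. The curve is chosen so that each half of it can be separated from the other half with a margin, apart from two exponentially short arcs. For (b) we delete those arcs, and we hide the resulting gaps by adding a random walk to the rotation.

### 3.5 Self-training without backtracking

When the drift is a rotation, the residuals of ordinary gradual self-training can be controlled directly.

**Proposition 3.6.** *Suppose linear drift holds with $Z\in\mathbb R^d$ and orthogonal $A_t$. Run gradual self-training with infinite data from a model with $L_r(\theta_0,P_0)\le\alpha_0$. Then*
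$$\mathrm{Err}(\theta_T,P_T)\le10\beta e^{64BR}(1-\rho R)^{-T}\alpha_0 .$$
*In particular, if $P_0=\dots=P_T$ and $\|X\|\le B$, the error is at most $20e^{64BR}\alpha_0$ for every $T$.*

So, on bounded data, the linear growth allowed by Proposition 3.8 of [1] cannot continue indefinitely. For $\rho R\le1/2$ we also have $(1-\rho R)^{-T}\le e^{2R\rho T}$. The bound therefore stays bounded when a fixed rotation is divided into more and more steps.

## 4 Theory for the general drift setting

We now determine which families of drift maps prevent accumulation.

### 4.1 Setting

A *drift family* is a class $\mathcal G$ of measurable functions from a space $\mathcal Z$ to $[-1,1]$ that is convex, is closed under negation, and contains the constant $1$. The domains are *generated by $\mathcal G$ at scale $B$* if there are a random pair $(Z,Y)$ and maps $\Phi_t:\mathcal Z\to\mathbb R^d$ such that
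$$(\Phi_t(Z),Y)\sim P_t,\qquad u^\top\Phi_t\in B\mathcal G\quad\text{for every unit vector }u .$$
Unlike in Section 3, $\Phi_t$ need not be close to $\Phi_{t-1}$. The gradual shift assumption may hold through any coupling.

Call $\mathcal G$ *trackable* if for all $B$, $R$, $\rho<1/R$ and $\Delta>0$ there are $\alpha^*>0$ and an algorithm with the following guarantee. Take any $d$, any $T$, and any domains that are generated by $\mathcal G$ at scale $B$ and satisfy $\alpha^*$-separation and gradual shift. Given $P_0$ and the input marginals of $P_1,\dots,P_T$, the algorithm has expected target error at most $\Delta$. The point is that $\alpha^*$ may not depend on $T$.

A *$\gamma$-shattered tree* is a complete binary tree whose internal nodes $v$ carry a point $z_v\in\mathcal Z$ and a threshold $s_v$, and whose leaves carry functions in $\mathcal G$. The leaves to the right of $v$ must satisfy $g(z_v)\ge s_v+\gamma/2$, and those to the left must satisfy $g(z_v)\le s_v-\gamma/2$. The sequential fat-shattering dimension $\mathrm{fat}_\gamma(\mathcal G)$ is the supremum of the depths of such trees. Rakhlin, Sridharan and Tewari [5] proved that $\mathcal G$ is online learnable with the absolute loss if and only if $\mathrm{fat}_\gamma(\mathcal G)<\infty$ for all $\gamma>0$.

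### 4.2 Analysis

**Theorem 4.1.** *A drift family is trackable if and only if it is online learnable. More precisely:*

*(a) Let $k=\mathrm{fat}_{1/(2BR)}(\mathcal G)<\infty$. Suppose the domains are generated by $\mathcal G$ at scale $B$ and satisfy gradual shift. Every sequence in $\Theta_R$ with residuals at most $\varepsilon$ satisfies*
$$\mathrm{Err}(\theta_T,P_T)\le240(BR+1)(2\beta\varepsilon)^{2^{-k}} .$$
*Under $\alpha^*$-separation, self-training with backtracking satisfies this bound with $\varepsilon=(\beta+1)\alpha^*+2\xi$, with probability at least $1-\delta$.*

*(b) Let $\mathrm{fat}_\gamma(\mathcal G)=\infty$, and take $d=2$, $R=1$, $\rho=1/2$ and $B=384/\gamma$. For every $\alpha^*>0$ and every algorithm, there are domains generated by $\mathcal G$ at scale $B$, satisfying $\alpha^*$-separation and gradual shift, on which the expected target error is at least $1/2$ even with infinite data.*

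For example, the bounded $1$-Lipschitz functions on $[0,1]^m$ are trackable, because they have finite covers in the supremum norm. The bounded functions on $[0,1]$ of total variation at most $1$ are PAC learnable. They contain all thresholds, so they are not trackable.

For (a), the error changes slowly, so a run that ends badly passes through many different error levels. Models at different levels must label the population differently, and enough such models yield a deep shattered tree. For (b), deep trees and convexity produce exact indicators of intervals in a long list of points. A drift built from these indicators can move the population one point at a time. The full proof is in Appendix B.

## 5 Related work

The theory of **gradual domain adaptation** began with [1], from which we take the margin setting and the one-step argument in Lemma A.1. Wang, Li and Zhao [2] and He et al. [3] bound the error of gradual self-training by terms of order $T\Delta+T/\sqrt n$, where $\Delta$ is the average shift. The closest work is by Saberi et al. [4]. They obtain bounds independent of $T$ when the domains lie in a known family of distributions satisfying a contraction condition, and they study Gaussian and expandable families. They also note that a general characterization is lacking. We restrict the drift instead of the distributions, and obtain matching lower bounds and an exact characterization. Work on concept drift [10] and supervised gradual adaptation [11] uses labels at every step.

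Analyses of **self-training under expansion** [8, 9] show that errors can be corrected when each class is well connected. Our classes need not be connected. The mechanism here does not correct errors, but confines them.

The logarithmic **margin complexity** of thresholds [6] is closely tied to the norm of triangular truncation [7]. The curve in Theorem 3.5 is the standard Fourier form of that example. Green and Konyagin [12] use a discrete intermediate value principle for functions of small Fourier norm on $\mathbb Z/p\mathbb Z$, which is similar in spirit to Theorem 3.2. Regularizing a measure by an exponential tilt is a known device, see for example [13]. The second moment argument with a random path in Theorem 3.5(b) follows the method of [14].

The links between **online learning and thresholds** come from model theory. Building a mistake tree by repeated splitting is the method of the stable regularity lemma [15]. Extracting thresholds from a tree is due to Shelah and Hodges [16], and was used for private learning in [17, 18]. The first two steps of Lemma B.1 are that argument.

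## References

[1] A. Kumar, T. Ma, P. Liang. Understanding self-training for gradual domain adaptation. ICML, 2020. arXiv:2002.11361.

[2] H. Wang, B. Li, H. Zhao. Understanding gradual domain adaptation: improved analysis, optimal path and beyond. ICML, 2022.

[3] Y. He, H. Wang, B. Li, H. Zhao. Gradual domain adaptation: theory and algorithms. arXiv:2310.13852.

[4] A. H. Saberi, A. Najafi, A. Emrani, A. Behjati, Y. Zolfimoselo, M. Shadrooy, A. Motahari, B. H. Khalaj. Gradual domain adaptation via manifold-constrained distributionally robust optimization. arXiv:2410.14061.

[5] A. Rakhlin, K. Sridharan, A. Tewari. Online learning via sequential complexities. JMLR, 2015.

[6] J. Forster, N. Schmitt, H. U. Simon, T. Suttorp. Estimating the optimal margins of embeddings in Euclidean half spaces. Machine Learning, 2003.

[7] S. Kwapień, A. Pełczyński. The main triangle projection in matrix spaces and its applications. Studia Mathematica, 1970.

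[8] C. Wei, K. Shen, Y. Chen, T. Ma. Theoretical analysis of self-training with deep networks on unlabeled data. ICLR, 2021.

[9] T. Cai, R. Gao, J. D. Lee, Q. Lei. A theory of label propagation for subpopulation shift. ICML, 2021.

[10] D. Helmbold, P. Long. Tracking drifting concepts by minimizing disagreements. Machine Learning, 1994.

[11] J. Dong, S. Zhou, B. Wang, H. Zhao. Algorithms and theory for supervised gradual domain adaptation. arXiv:2204.11644.

[12] B. Green, S. Konyagin. On the Littlewood problem modulo a prime. Canadian Journal of Mathematics, 2009.

[13] R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. GAFA, 2018.

[14] E. Arias-Castro, E. Candès, H. Helgason, O. Zeitouni. Searching for a trail of evidence in a maze. Annals of Statistics, 2008.

[15] M. Malliaris, S. Shelah. Regularity lemmas for stable graphs. Transactions of the AMS, 2014.

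[16] W. Hodges. *A Shorter Model Theory*. Cambridge University Press, 1997.

[17] N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. STOC, 2019.

[18] Y. H. Jung, B. Kim, A. Tewari. On the equivalence between online and private learnability beyond binary classification. NeurIPS, 2020.

[19] M. Mohri, A. Rostamizadeh, A. Talwalkar. *Foundations of Machine Learning*, second edition. MIT Press, 2018.

## A Proofs for Section 3

### A.1 Proof of Theorem 3.1 and Corollary 3.4

We first deduce these results from Theorem 3.2. Put $\mu=1-1/\beta=(1+\rho R)/2$. Then $\mu\ge1/2$ and $\mu-\rho R=1/\beta>0$.

**Lemma A.1.** *Suppose all residuals are at most $\varepsilon$. Then $P_0(YM_{\theta_0}(X)<\mu)\le\beta\varepsilon$, and $P_t(|M_{\theta_t}(X)|<\mu)\le\beta\varepsilon$ for all $t$. Moreover, couple $X\sim P_{t-1}$ and $X'\sim P_t$ so that $\|X-X'\|\le\rho$. With probability at least $1-2\beta\varepsilon$, the scores $M_{\theta_{t-1}}(X)$ and $M_{\theta_t}(X')$ are both at least $\mu$ or both at most $-\mu$.*

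*Proof.* If $m<\mu$ then $r(m)\ge1/\beta$, so Markov's inequality gives the first two claims. It also shows that, with probability at least $1-2\beta\varepsilon$,
$$|M_{\theta_{t-1}}(X)|\ge\mu\quad\text{and}\quad \mathrm{sign}(M_{\theta_{t-1}}(X'))\,M_{\theta_t}(X')\ge\mu .$$
Moving from $X$ to $X'$ changes $M_{\theta_{t-1}}$ by at most $\rho R<\mu$, so on this event it does not change its sign. ∎

*Proof of Theorem 3.1.* Let $f_t(z)=M_{\theta_t}(A_tz)/\mu$. This is an affine function whose weight vector has norm at most $2R$. By Lemma A.1, $\mathbb P(Z\in N(f_{t-1},f_t))\le\alpha:=2\beta\varepsilon$.

Let $D_+=\{f_0(Z)\le-1,\ f_T(Z)\ge1\}$, and let $D_-$ be the same event for the functions $-f_t$. If $Yf_0(Z)\ge1$, $|f_T(Z)|\ge1$, and neither $D_+$ nor $D_-$ occurs, then $\theta_T$ is correct. Hence
$$\mathrm{Err}(\theta_T,P_T)\le\alpha+\mathbb P(D_+)+\mathbb P(D_-).\tag{1}$$
Theorem 3.2 gives $\mathbb P(D_\pm)\le2e^{64BR}\alpha$, so the error is at most $5e^{64BR}\alpha$. ∎

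*Proof of Corollary 3.4.* Let $q=\mathbb P(D_\pm)$, and suppose $q>2\sqrt\alpha$. Since $\mathbb E[\|Z\|^2\mid D_\pm]\le B^2/q$, Theorem 3.2 gives $q\le2\alpha\exp(64BR/\sqrt q)$. Thus $64BR/\sqrt q\ge\frac12\log(1/\alpha)$. In all cases, then, $q\le2\sqrt\alpha+(128BR/\log(1/\alpha))^2$. Substitute this into (1). ∎

### A.2 Proof of Theorem 3.2

We will repeatedly use the inclusions
$$N(f,h)\subseteq N(f,g)\cup N(g,h),\qquad \{|f|<1\}=N(f,f)\subseteq N(f,g).$$

For a finitely supported measure $m$ on a Euclidean space and a function $\varphi\ge0$, define
$$C_m(\varphi)=\sup_a\int\varphi(x)\,e^{\langle a,x\rangle-\|a\|^2/2}\,dm(x),$$
and write $C_m(A)=C_m(\mathbf 1_A)$. The functional $C_m$ is monotone, subadditive and positively homogeneous. The supremum is attained, because the integral is continuous in $a$ and vanishes at infinity.

Let $H(E,K)$ be the following statement: *for every such $m$, in every dimension, and all affine functions $f_t(x)=\langle w_t,x\rangle+b_t$, $0\le t\le T$, with $T\ge1$ and $\|w_t\|^2\le E$,*
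$$C_m(\{f_0\le-1,\ f_T\ge1\})\le K\max_t C_m\big(N(f_{t-1},f_t)\big).\tag{2}$$

**Lemma A.2 (Normalization).** *To prove $H(E,K)$, it suffices to show that $\max_tC_\nu(N(f_{t-1},f_t))\ge1/K$ whenever $\nu$ is a finitely supported probability measure, $f_0\le-1$ and $f_T\ge1$ on its support, and*
$$\int e^{\langle a,x\rangle}d\nu\le e^{\|a\|^2/2}\quad\text{for all }a.\tag{3}$$

*Proof.* Restrict $m$ to $\{f_0\le-1,\ f_T\ge1\}$. This preserves the left side of (2) and does not increase the right side. We may assume the restriction is nonzero.

Let $a_0$ attain $C_m(1)$. Let $\nu$ be the law of $x-a_0$ when $x$ is drawn from the probability measure $C_m(1)^{-1}e^{\langle a_0,x\rangle-\|a_0\|^2/2}\,m$. We have
$$\langle a,x-a_0\rangle-\tfrac12\|a\|^2+\langle a_0,x\rangle-\tfrac12\|a_0\|^2=\langle a+a_0,x\rangle-\tfrac12\|a+a_0\|^2,$$
so $C_\nu(A-a_0)=C_m(A)/C_m(1)$ for every set $A$. In particular $C_\nu(1)=1$, which is (3). The translation changes only the biases $b_t$. ∎

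**Lemma A.3 (Base case).** *$H(1/4,2)$ holds.*

*Proof.* Take $\nu$ as in Lemma A.2. Expanding (3) at $a=0$ shows that $\nu$ has mean zero and that $\int\langle w,x\rangle^2d\nu\le\|w\|^2$ for all $w$. So $f_t$ has mean $b_t$ and variance at most $1/4$.

Since $b_0\le-1$ and $b_T\ge1$, some $t$ has $b_{t-1}<0\le b_t$. Chebyshev's inequality gives $\nu(f_{t-1}\ge1)\le1/4$ and $\nu(f_t\le-1)\le1/4$. Hence $C_\nu(N(f_{t-1},f_t))\ge\nu(N(f_{t-1},f_t))\ge1/2$. ∎

The next lemma is the main step.

**Lemma A.4 (Doubling).** *Let $E\ge3/8$, $K\ge2$ and $\Lambda=64E^2+2\log(25600EK)$. Then $H(E/2+1/16,\,K)$ implies $H\big(E,\,(1000E\Lambda K)^2\big)$.*

*Proof.* Take $\nu$ and $f_0,\dots,f_T$ as in Lemma A.2. Write $N_{s,t}=N(f_s,f_t)$ and $\alpha=\max_tC_\nu(N_{t-1,t})$. Put
$$\eta=\frac1{32E}\le\frac1{12},\qquad \kappa=\frac{\eta}{50\Lambda K}.$$
We must show $\alpha\ge(1000E\Lambda K)^{-2}$. This is immediate if $\alpha>\kappa/4$, so assume $\alpha\le\kappa/4$.

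**Step 1 (Damping).** Define
$$C(\varphi)=\sup_a\int\varphi(x)\,e^{\langle a,x\rangle-(1+\eta)\|a\|^2/2}\,d\nu(x).$$
Then $C\le C_\nu$ and $C(1)=1$. In the coordinates $x/\sqrt{1+\eta}$, the functional $C$ has the form $C_m$, and squared norms of weight vectors are multiplied by $1+\eta$. Also
$$\frac{1+\eta}{(1-\eta)^2}\cdot\frac E2\le(1+4\eta)\frac E2=\frac E2+\frac1{16}.$$
The hypothesis therefore gives:

($*$) Inequality (2) holds for $C$, with constant $K$, for affine functions whose weights have squared norm at most $E/(2(1-\eta)^2)$. It also holds after restricting $\nu$ to any set.

Damping gives a tail bound. For $\|u\|^2\le E$, (3) yields
$$C(e^{\langle u,x\rangle})\le\sup_a e^{\|a+u\|^2/2-(1+\eta)\|a\|^2/2}=e^{(1+1/\eta)\|u\|^2/2}\le e^{32E^2}.$$
Since $\log\Lambda\le\Lambda/2$, we have $\Lambda\ge32E^2+\log(25600E\Lambda K)=32E^2+\log(16/\kappa)$. Therefore
$$C(\{|\langle u,x\rangle|>\Lambda\})\le C\big(e^{|\langle u,x\rangle|-\Lambda}\big)\le\kappa/8.\tag{4}$$

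**Step 2 (Stretches).** Fix $t$. The sets $N_{t,0}$ and $N_{t,T}$ cover the support of $\nu$, so one of them has $C$-value at least $1/2>\kappa$. On the other hand, $C(N_{t,t})\le\alpha<\kappa$. Walk from $t$ towards that end of the sequence, and stop at the first index $t'$ with $C(N_{t,t'})>\kappa$. Let $I_t$ be the set of indices from $t$ to $t'$ inclusive. One step raises $C(N_{t,s})$ by at most $\alpha$, so
$$C(N_{t,s})\le2\kappa\qquad(s\in I_t).\tag{5}$$
Let $c_t$ be the point of least norm in the convex hull of $\{w_s:s\in I_t\}$. Let $g_t$ be a convex combination of $\{f_s:s\in I_t\}$ whose weight vector is $c_t$.

**Step 3 (Some hull is far from the origin).** Suppose, for a contradiction, that $\|c_t\|^2\le E/2$ for all $t$. Put $h_t=g_t/(1-\eta)$. We claim that
$$C\big(N(f_t,h_t)\big)\le\frac{10\Lambda\kappa}\eta=\frac1{5K}.\tag{6}$$
The set $N(f_t,h_t)$ is the union of $\{|f_t|<1\}$ and the two sets
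$$U_+=\{f_t\ge1,\ g_t<1-\eta\},\qquad U_-=\{f_t\le-1,\ g_t>-1+\eta\}.$$

We bound $C(U_+)$. If $C(\{f_t\ge1\})\le3\kappa$, then $C(U_+)\le3\kappa$. Otherwise fix $s\in I_t$. By (4) and (5), some point of $\{f_t\ge1\}$ lies outside $N_{t,s}$ and has $|\langle w_s,x\rangle|\le\Lambda$. At that point $f_s\ge1$, so $b_s\ge1-\Lambda$. It follows that
$$(1-f_s)_+\mathbf 1_{\{f_t\ge1\}}\le\big(\Lambda+|\langle w_s,x\rangle|\big)\mathbf 1_{N_{t,s}}\le2\Lambda\mathbf 1_{N_{t,s}}+e^{|\langle w_s,x\rangle|-\Lambda}.$$
By (4) and (5), the right side has $C$-value at most $(4\Lambda+1/8)\kappa$. By convexity, the same bound holds for $(1-g_t)_+\mathbf 1_{\{f_t\ge1\}}$, and this function exceeds $\eta$ on $U_+$.

In both cases $C(U_+)\le(4\Lambda+1/8)\kappa/\eta$. The same holds for $U_-$ by symmetry. Adding $C(\{|f_t|<1\})\le\kappa/4$ proves (6).

From (6) and subadditivity,
$$C(\{h_0\le-1,\ h_T\ge1\})\ge1-\frac2{5K}\ge\frac45,\qquad C\big(N(h_{t-1},h_t)\big)\le\frac2{5K}+\alpha\le\frac1{2K}.$$
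Applying ($*$) to $h_0,\dots,h_T$ gives $4/5\le1/2$, a contradiction.

**Step 4 (Recentering).** Fix $t$ such that $c=c_t$ has $\|c\|^2>E/2$. For $s\in I_t$, minimality of $c$ gives $\langle w_s-c,c\rangle\ge0$. Hence
$$\|w_s-c\|^2\le\|w_s\|^2-\|c\|^2\le E/2 .$$

The set $N_{t,t'}$ is covered by $\{|f_t|<1\}$, $\{|f_{t'}|<1\}$, $\{f_t\le-1,\ f_{t'}\ge1\}$ and $\{f_{t'}\le-1,\ f_t\ge1\}$. So one of the last two sets, say $F$, has $C(F)\ge(\kappa-2\alpha)/2\ge\kappa/4$.

By (4), the part of $F$ on which $|\langle c,x\rangle|\le\Lambda$ has $C$-value at least $\kappa/8$. Cover $[-\Lambda,\Lambda]$ by at most $2\Lambda/\eta$ intervals of length $2\eta$. For some $v\in\mathbb R$, the set $F'=F\cap\{|\langle c,x\rangle-v|\le\eta\}$ then satisfies $C(F')\ge\kappa\eta/(16\Lambda)$.

For $s\in I_t$, define
$$\tilde f_s(x)=\frac{f_s(x)-\langle c,x\rangle+v}{1-\eta}.$$
The weight vector of $\tilde f_s$ is $(w_s-c)/(1-\eta)$. On $F'$, $f_s\ge1$ implies $\tilde f_s\ge1$, and $f_s\le-1$ implies $\tilde f_s\le-1$. Apply ($*$) to $\nu$ restricted to $F'$ and to the sequence $(\tilde f_s)_{s\in I_t}$, reversed if necessary. This gives $C(F')\le K\alpha$. Therefore
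$$\alpha\ge\frac{\kappa\eta}{16\Lambda K}=\frac1{819200\,E^2\Lambda^2K^2}\ge(1000E\Lambda K)^{-2}.\qquad∎$$

**Lemma A.5.** *$H(E,\,2e^{512E})$ holds for every $E>0$.*

*Proof.* Let $E_j=(2^j+1)/8$, so that $E_0=1/4$ and $E_j/2+1/16=E_{j-1}$. Lemmas A.3 and A.4 give $H(E_j,e^{k_j})$, where $k_0=\log2$ and
$$k_j=2k_{j-1}+2\log(1000E_j\Lambda_j),\qquad \Lambda_j=64E_j^2+2\log(25600E_j)+2k_{j-1}.$$
We show by induction that $k_j\le32\cdot2^j$. Suppose this holds for all indices below $j$. For $1\le i\le j$ we have $E_i\le2^i/4$, and hence $\Lambda_i\le(4+5+16)4^i$. So $1000E_i\Lambda_i\le6250\cdot8^i$, and
$$\frac{k_j}{2^j}\le\log2+\sum_{i\ge1}2^{1-i}(\log6250+i\log8)=\log 2+2\log 6250+4\log 8<32 .$$

If $E\le1/4$, use Lemma A.3. Otherwise take the least $j$ with $E_j\ge E$. Then $E>E_{j-1}>2^j/16$, so $k_j\le512E$. ∎

*Proof of Theorem 3.2.* First let $Z$ have finite support, so that we may work in the span of that support. Let $x=\tau Z$ for some $\tau>0$, and let $m$ be the law of $x$ multiplied by $e^{-\|x\|^2/2}$. For every event $A$,
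$$C_m(A)=\sup_a\mathbb E\big[\mathbf 1_A\,e^{-\|x-a\|^2/2}\big]\le\mathbb P(A).$$
Taking $a=0$ and using Jensen's inequality gives $C_m(D)\ge\mathbb P(D)e^{-\tau^2B^2/2}$. As functions of $x$, the $f_t$ have weights of squared norm at most $R^2/\tau^2$. Lemma A.5 now gives
$$\mathbb P(D)\le2\alpha\exp\big(\tau^2B^2/2+512R^2/\tau^2\big).$$
Choosing $\tau^2=32R/B$ makes the exponent $32BR$.

For general $Z$, apply this to the empirical distribution of independent copies of $Z$, using the empirical values of $\alpha$ and $B^2$. Only finitely many expectations are involved, so the strong law of large numbers gives the claim in the limit. ∎

### A.3 Proof of Corollary 3.3

When inputs have norm at most $B$, clipping a bias to $[-BR-1,BR+1]$ changes none of our losses or predictions. We therefore assume biases lie in this interval. In particular, the minima that define the algorithm exist. The corollary follows from Theorem 3.1 and the next lemma, which does not need linear drift.

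**Lemma A.6.** *Assume $\alpha^*$-separation, gradual shift and $\|X\|\le B$. With probability at least $1-\delta$, every $\hat\theta_t$ with $t\le T$ is the last model of a sequence whose residuals are at most $(\beta+1)\alpha^*+2\xi$. With infinite data this holds with $\xi=0$.*

*Proof.* The scores $M_\theta$ have Rademacher complexity at most $(2BR+1)/\sqrt n$. Composing with an $L$-Lipschitz function multiplies this complexity by at most $L$. The pointwise maxima, or minima, of two classes have complexity at most the sum of the two complexities. So the class of functions $\psi(\theta,\theta';\cdot)$ has complexity at most
$$2(\beta+1)(2BR+1)/\sqrt n\le3\beta(2BR+1)/\sqrt n .$$
For a $[0,1]$-valued class of complexity $\mathfrak R$, with probability $1-\delta'$ all empirical means are within $2\mathfrak R+\sqrt{\log(2/\delta')/(2n)}$ of their expectations [19]. By a union bound, with probability $1-\delta$ all the source losses and pair losses are within $\xi$ of their expectations. Assume this event.

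Take the coupling $(X,X',Y)$ of $P_{t-1}$ and $P_t$. Except with probability $\beta\alpha^*$, we have $YM_{\theta^*_{t-1}}(X)\ge\mu$, and then $YM_{\theta^*_{t-1}}(X')\ge\mu-\rho R=1/\beta$. Choosing $y=Y$ in the definition of $\psi$ gives
$$\mathbb E\,\psi(\theta^*_{t-1},\theta^*_t;X')\le(\beta+1)\alpha^* .$$
Hence $V_t(\hat\theta_t)\le V_t(\theta_t^*)\le(\beta+1)\alpha^*+\xi$. Unrolling $V_t$ gives a sequence ending in $\hat\theta_t$ whose population source loss and pair losses are at most $(\beta+1)\alpha^*+2\xi$.

Finally, $\psi(\theta,\theta';x)\ge r(\mathrm{sign}(M_\theta(x))M_{\theta'}(x))$, because the maximum in $\psi$ equals $1$ when $y\ne\mathrm{sign}\,M_\theta(x)$. So the pair losses bound the residuals. ∎

### A.4 Proof of Theorem 3.5

Asymptotic notation here refers to $BR\to\infty$.

**The curve.** Let $N=\lfloor e^{BR/4}\rfloor$ and $q(\phi)=\mathrm{sign}(\sin\phi)$. The $N$th Fejér mean of $q$ is
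$$\sigma(\phi)=\sum_{k\le N,\ k\text{ odd}}a_k\sin k\phi,\qquad a_k=\frac4{\pi k}\Big(1-\frac k{N+1}\Big).$$
For large $N$ we have $A:=\sum_ka_k\le\log N$.

The Fejér kernel is a probability density with respect to $du/2\pi$, and it is at most $\pi^2/((N+1)u^2)$ for $|u|\le\pi$. So it puts mass at most $1/4$ on $|u|\ge4\pi/N$. Thus $q\sigma\ge1/2$ outside the set
$$J=\{\phi:\mathrm{dist}(\phi,\pi\mathbb Z)<4\pi/N\},$$
which is a fraction $g=8/N$ of the circle. Define
$$x(\phi)=\frac B{\sqrt A}\big(\sqrt{a_k}\cos k\phi,\ \sqrt{a_k}\sin k\phi\big)_k,\qquad w_\omega=\frac{2\sqrt A}B\big(-\sqrt{a_k}\sin k\omega,\ \sqrt{a_k}\cos k\omega\big)_k .$$
Then $\|x(\phi)\|=B$, $\|w_\omega\|=2A/B\le R/2$, and $w_\omega^\top x(\phi+\omega)=2\sigma(\phi)$. Also $x(\phi+\omega)=O_\omega x(\phi)$ for an orthogonal matrix $O_\omega$, and $\|x(\phi+\omega)-x(\phi)\|\le BN|\omega|$.

Put $s=1/(4BRN)$ and $T=\lceil\pi/s\rceil$. Given a random angle $U$ and a path with $\omega_0=0$ and $|\omega_t-\omega_{t-1}|\le2s$, let $P_t$ be the law of $(x(U+\omega_t),\,q(U))$. This is a linear drift with $A_t=O_{\omega_t}$ and $\rho=1/(2R)$. The model $(w_{\omega_t},0)$ has loss at most $\mathbb P(U\in J)$ on $P_t$.

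**Part (a).** Let $U$ be uniform, and take either $\omega_t=0$ or $\omega_t=\pi t/T$. The two instances have the same source and the same input marginals. Their targets have opposite labels.

Give this construction mass $\lambda=\min(1,\alpha^*N/8)$. Put the remaining mass, with label $1$, on a stationary point $Be$, where $e$ is a new coordinate vector. The weights $w_{\omega_t}+e/B$ have norm at most $R$ and loss at most $\lambda g\le\alpha^*$.

The errors of any classifier on the two targets sum to at least $\lambda$. So any algorithm has expected error at least $\lambda/2\ge\min\{1/2,\ e^{BR/5}\alpha^*\}$ on one of them.

**Part (b).** Let $U$ be uniform outside $J$, so that every domain has a classifier of loss $0$. Draw the path as
$$\omega_t=\iota\pi t/T+sW_t,$$
where $\iota\in\{0,1\}$ is a fair bit and $W$ is an independent simple random walk from $0$. The source sample is independent of the path.

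Let $Q_\iota$ be the law, given $\iota$, of the angles of all the unlabeled examples. Let $Q$ be the law of independent uniform angles. With respect to the uniform law, an angle at time $t$ has density $p_{\omega_t}=(1-g)^{-1}\mathbf 1_{(J+\omega_t)^c}$. The inner product of $p_\omega$ and $p_{\omega'}$ is always at most $(1-g)^{-1}$. If $J+\omega$ and $J+\omega'$ are disjoint, it equals $(1-2g)/(1-g)^2\le1$.

Let $W'$ be an independent copy of $W$, and let $\mathcal O_t$ be the event $\mathrm{dist}(s(W_t-W'_t),\pi\mathbb Z)<8\pi/N$. With $\zeta=(1-g)^{-n}-1=O(n/N)$, we get
$$1+\chi^2(Q_\iota\,\|\,Q)\le\mathbb E\prod_{t=1}^T(1+\zeta\mathbf 1_{\mathcal O_t}).$$

Since $s|W_t-W_t'|\le2\pi+2s$, the event $\mathcal O_t$ confines $W_t-W'_t$ to $O(1/(Ns))=O(BR)$ integers. Given both walks up to time $t_0<t$, each integer has probability at most $(t-t_0)^{-1/2}$. So the conditional probabilities of $\mathcal O_t$, summed over $t>t_0$, are at most some $\Gamma=O(BR\sqrt T)$. Expanding the product and conditioning successively gives
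$$\chi^2(Q_\iota\,\|\,Q)\le\sum_{k\ge1}(\zeta\Gamma)^k,\qquad \zeta\Gamma=O\big(n(BR)^{3/2}N^{-1/2}\big)=o(1).$$
The last step uses $n\le e^{BR/10}$. Hence $\mathrm{TV}(Q_0,Q_1)=o(1)$.

Let $P^{(\iota)}$ be the law of $(x(U'),\,(-1)^\iota q(U'))$ for uniform $U'$. Any classifier's errors on $P^{(0)}$ and $P^{(1)}$ sum to $1$. So the algorithm's expected error on $P^{(\iota)}$ is at least $(1-\mathrm{TV}(Q_0,Q_1))/2$.

Finally, $\mathrm{TV}(P_T,P^{(\iota)})\le g+s|W_T|$, whose expectation is at most $g+s\sqrt T=o(1)$. The expected target error is thus at least $1/2-o(1)$. So it is at least $1/4$ for some fixed path. ∎

### A.5 Proof of Proposition 3.6

Write $X_t=A_tZ$ and $m=M_{\theta_{t-1}}(X_{t-1})$. Rotating the weights of $\theta_{t-1}$ by $A_tA_{t-1}^\top$ gives $\theta'\in\Theta_R$ with $M_{\theta'}(X_t)=m$.

If $|m|>\rho R$, the pseudolabel of $X_t$ is $\mathrm{sign}(m)$, and $\theta'$ has loss $r(|m|)$ on it. Otherwise its loss is at most $1\le r(|m|)/(1-\rho R)$. Since $\theta_t$ minimizes the pseudolabel loss,
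$$\varepsilon_t\le\frac{\mathbb E\,r(|m|)}{1-\rho R}\le\frac{\varepsilon_{t-1}}{1-\rho R}.$$
All residuals are therefore at most $(1-\rho R)^{-T}\alpha_0$, and Theorem 3.1 applies. With no shift, take $Z=X$, $A_t=I$ and $\rho=0$, so that $\beta=2$. ∎

## B Proofs for Section 4

The equivalence in Theorem 4.1 follows from parts (a) and (b) and the characterization of online learnability in [5].

### B.1 Proof of Theorem 4.1(a)

The inputs have norm at most $B$, so the claim about the algorithm follows from the first claim and Lemma A.6. As before, assume $|b_t|\le BR+1$.

Put $\alpha=2\beta\varepsilon$. We may assume $0<\alpha\le1$, since the case $\alpha=0$ follows by a limit and the case $\alpha>1$ is trivial. Let $e_t=\mathrm{Err}(\theta_t,P_t)$ and $J=\lceil4BR+4\rceil\le5(BR+1)$. Suppose, for a contradiction, that
$$u:=\frac{e_T}{48J}>\alpha^{2^{-k}}.$$

**Step 1 (Many error levels).** We have $e_0\le\alpha$, and Lemma A.1 gives $|e_t-e_{t-1}|\le\alpha$. Let $N=\lfloor e_T/(3\alpha)\rfloor$. Since $e_T\ge3\alpha$, we have $N\ge e_T/(6\alpha)$. For $1\le i\le N$, let $t_i$ be the first time at which $e_t\ge3i\alpha$. Then $e_{t_i}\in[3i\alpha,(3i+1)\alpha]$.

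Write $f_i=M_{\theta_{t_i}}\circ\Phi_{t_i}=BR\,g_i+b_{t_i}$, where $g_i\in\mathcal G$. For $i\ne j$, the signs of $f_i(Z)$ and $f_j(Z)$ differ with probability at least $|e_{t_i}-e_{t_j}|\ge(3|i-j|-1)\alpha$. By Lemma A.1, $\mathbb P(|f_i(Z)|<1/2)\le\alpha/2$. Therefore
$$\mathbb P\big(\text{one of }f_i(Z),f_j(Z)\text{ is}\ge\tfrac12\text{ and the other is}\le-\tfrac12\big)\ge|i-j|\,\alpha.\tag{7}$$

**Step 2 (Splitting).** For a set $S$ of $m\ge2$ indices, let $S_\pm(z)=\{i\in S:\pm f_i(z)\ge1/2\}$. By (7),
$$\mathbb E\,|S_+(Z)|\,|S_-(Z)|\ge\alpha\sum_{i,j\in S,\ i<j}(j-i)\ge\frac{\alpha(m^3-m)}6\ge\frac{\alpha m^3}8 .$$
So for some $z$, both $S_+(z)$ and $S_-(z)$ have at least $\alpha m^2/8$ elements. Call $\alpha|S|/8$ the *weight* of $S$. The weight of each of the two parts is then at least the square of the weight of $S$.

**Step 3 (The tree).** By pigeonhole, there are a number $b$ and a set of at least $N/J$ indices with $|b_{t_i}-b|\le1/4$. This set has weight at least $u$. Split it repeatedly using Step 2.

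A set at depth $\ell\le k$ has weight at least $u^{2^\ell}\ge u^{2^k}>\alpha$. So it has at least two elements and can be split again. We obtain a tree of depth $k+1$ with nonempty sets at the leaves. Label each leaf by $g_i$ for some $i$ in its set.

If $\pm f_i(z)\ge1/2$, then $\pm\big(g_i(z)+b/(BR)\big)\ge1/(4BR)$. So the tree is $1/(2BR)$-shattered, with every threshold equal to $-b/(BR)$. This contradicts the definition of $k$. ∎

### B.2 Proof of Theorem 4.1(b)

**Lemma B.1.** *Suppose $\mathrm{fat}_\gamma(\mathcal G)=\infty$. For every $N$ there are points $z_1,\dots,z_N$ on which the indicator of each interval of indices agrees with some function in $(32/\gamma)\mathcal G$.*

*Proof.* A *subtree* of depth $0$ is a leaf. A subtree of depth $h$ is a node together with a subtree of depth $h-1$ from each of its two sides. A subtree of a shattered tree is shattered.

We use the following fact. If the internal nodes of a tree of depth $h_1+\dots+h_c$ are colored with $c$ colors, then for some $i$ there is a subtree of depth $h_i$ whose internal nodes all have color $i$. This is trivial if some $h_i=0$. Otherwise, lower $h_i$ by one for the color $i$ of the root, and apply induction on both sides. Either one side gives a subtree of another color, or we join two subtrees of color $i$ at the root.

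**Step 1 (One threshold).** The thresholds lie in $[-1,1]$. Partition this range into intervals of length at most $\gamma/2$, and color each node by the interval containing its threshold. We obtain arbitrarily deep trees with a single threshold $s$. In these trees, the leaves to the right of $v$ have $g(z_v)\ge s+\gamma/4$, and those to the left have $g(z_v)\le s-\gamma/4$.

**Step 2 (Approximate steps).** Pick a leaf $g_1$, and color each node by whether $g_1(z_v)\ge s$. Pass to a monochromatic subtree of half the depth, rounded down, and let $z_1$ be the point at its root. Choose $\sigma_1=\pm1$ so that $\sigma_1(g_1-s)\ge0$ at all of its nodes. Then pass to the side of the root whose leaves satisfy $\sigma_1(g(z_1)-s)\le-\gamma/4$, and repeat.

This produces arbitrarily long sequences $(g_i,z_i,\sigma_i)$. Keep the indices with the more common sign, and negate $s$ and the $g_i$ if that sign is $-1$. We obtain
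$$g_i(z_j)\ge s\quad(j\ge i),\qquad g_i(z_j)\le s-\gamma/4\quad(j<i).$$

**Step 3 (Exact steps).** Divide $[-1,1]$ into cells of length at most $\zeta$. Color each pair $i<j$ by the cells containing $g_i(z_j)$ and $g_j(z_i)$. By Ramsey's theorem, a long enough sequence contains $2N$ indices whose pairs all have the same color. Among these, keep the functions in odd positions and the points in even positions, and renumber.

There are then $a,a'\in[-1,1]$ with $a-a'\ge\gamma/4$ such that $g_i(z_j)$ is within $\zeta$ of $a$ for $j\ge i$, and within $\zeta$ of $a'$ for $j<i$. The functions $h_i=(g_i-a')/(a-a')$ lie in $(8/\gamma)\mathcal G$. The matrix $H=(h_i(z_j))$ is entrywise within $4\zeta/\gamma$ of the invertible matrix $U=(\mathbf 1_{j\ge i})$.

Choose $\zeta$ small enough, in terms of $N$ and $\gamma$, that $H$ is invertible and every row of $UH^{-1}$ has $\ell_1$ norm at most $2$. Since $U=(UH^{-1})H$, convexity and symmetry show that each row of $U$ is the restriction of a function in $(16/\gamma)\mathcal G$. The indicator of an interval is a row of $U$ or a difference of two rows. ∎

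*Proof of Theorem 4.1(b).* Take $N\ge1/\alpha^*$, and let $Z$ be uniform on $2N$ points given by Lemma B.1. Label the first $N$ points $1$ and the others $-1$. In the source, place the positive points at $(2,0)$ and the negative points at $(-2,0)$.

We define two instances, indexed by $\sigma=\pm1$, each with $N$ phases. In phase $i$, the $i$th positive point and the $i$th negative point walk simultaneously to the origin in steps of length $1/2$. At the same speed, the positive point then walks to $(0,2\sigma)$ and the negative point walks to $(0,-2\sigma)$. All other points stay where they are.

Gradual shift holds with $\rho=1/2$. The model with $w=(1/2,\sigma/2)$ and $b=0$ has zero loss on all but the two moving points. So its loss is at most $1/N\le\alpha^*$ at every time.

At every time, the position is constant on each of at most six intervals of indices, and it has norm at most $2$. So we may take $\Phi_t=\sum_{\ell\le6}v_\ell\chi_\ell$, with $\|v_\ell\|\le2$ and $\chi_\ell\in(32/\gamma)\mathcal G$. The domains are therefore generated by $\mathcal G$ at scale $384/\gamma$.

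The two instances have the same source and the same input marginals at all times, and their targets have opposite labels. Every algorithm thus has expected error at least $1/2$ on one of them. ∎
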